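\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{float}
\usepackage[top=3cm, bottom=3cm, left=3cm, right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\conv}{\operatorname{conv}}
\allowdisplaybreaks[4]

\begin{document}

\title{Global Error Bounds for a Randomized Block Descent Method on Nonconvex Separable Problems with Coupled Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized block descent is a standard way to minimize a sum of $N$ costs whose variables in $\R^n$ are coupled through their sum, but its usual global rates require convexity. We study nonconvex costs and the version of the method that re-optimizes $\tau$ random blocks exactly at each iteration. Suppose that the costs are lower semicontinuous with domains of diameter at most $D$, and that the sum must lie in a closed convex set. Tighten this constraint by $O(\sqrt n\,DN/\tau)$ in the Euclidean norm, or by $O(\log(n+\tau)DN/\tau)$ in the maximum norm. If the tightened convex relaxation is feasible, then the expected excess over its value contracts by the factor $1-\tau/(80N)$ per iteration. With a Slater margin proportional to $N$, this gives relative error $O(1/\tau)$ for large $\tau$, uniformly in $N$. For an equality constraint, suppose instead that some costs are smooth, that all grow quadratically beyond distance $D$, and that $\tau$ is at least a constant multiple of a condition number. The error per block then falls geometrically to $O(n\bar LD^2/\tau^2)$, where $\bar L$ is the harmonic mean of the smoothness constants. For $2\le n\le\tau\le N/4$, strict local minimizers show that the orders $\sqrt n/\tau$ and $n/\tau^2$ are optimal among feasible monotone methods that change $\tau$ blocks at a time. The main tool is a Shapley--Folkman lemma for random groups.
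\end{abstract}

\parindent=0cm
\parskip=3pt

\section{Introduction}

A randomized block-coordinate descent (RBCD) method improves a few randomly selected blocks of variables and leaves the others fixed. Nesterov \cite{Nesterov12} proved global rates for such methods on smooth convex problems. Richt\'arik and Tak\'a\v{c} \cite{RT14} and Lu and Xiao \cite{LuX15} extended the theory to composite convex problems with decoupled constraints.

The subject of this paper is the coupled problem
\begin{equation}\label{eq:problem}
\begin{split}
&\min_{x_1,\ldots,x_N\in\R^n}\ f(x):=f_1(x_1)+\cdots+f_N(x_N)\\
&\qquad\text{s.t.}\qquad x_1+\cdots+x_N\in\cC,
\end{split}
\end{equation}
where $\cC\subseteq\R^n$ is closed and convex. It describes $N$ agents who share $n$ resources. For $\cC=\{0\}$ and smooth convex $f_i$, Necoara, Nesterov, and Glineur \cite{NNG17} proposed a method in which a random group of $\tau$ agents trades at each iteration. Fang, Xu, and Ying \cite{FXY17} sharpened its analysis for $\tau=2$. Their key identity says that, under a suitable distribution, a random pairwise exchange reproduces on average a fixed fraction of any feasible displacement.

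Many allocation problems are not convex, because of indivisible goods, start-up costs, or economies of scale. In that case an agent cannot profitably make a fraction of a move, and the convex analysis breaks down. The RBCD theory for smooth nonconvex objectives provides stationary points \cite{PN15}, with no bound on their cost. Practitioners instead re-optimize a selected group of blocks globally, a heuristic known as large neighborhood search \cite{Shaw98}.

There is a reason to expect more. By the Shapley--Folkman lemma, a large separable problem is nearly convex \cite{Starr69,AE76}. Several algorithms exploit this by solving a relaxation that involves all $N$ agents and then recovering a solution \cite{UB16,Vujanic16,DTdA24}. Smoothness can reduce the relaxation gap further \cite{Bonnans22,DeyXu26}. For small groups, Mas-Colell \cite{MasColell79} showed that coalitions of size independent of $N$ suffice to enforce an approximate competitive equilibrium. The Steinitz lemma \cite{GS80} also produces small groups with nearly balanced trades, provided that the target allocation is known. These last two results assert the existence of useful groups. We ask whether \emph{randomly drawn} groups reach a nearly optimal allocation, how fast they do so, and how the accuracy depends on their size.

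We answer these questions in two settings. The first allows arbitrary lower semicontinuous costs on bounded domains and requires a margin in the constraint. It includes integer programs with inequality constraints. With a margin proportional to $N$, the relative error is of order $\sqrt n/\tau$. The second is the equality-constrained model of \cite{NNG17,FXY17} with their sampling distribution, where convexity is replaced by quadratic growth at large distances. For $\tau$ above a multiple of a condition number, the error per agent is of order $n/\tau^2$. In both settings the excess over these levels is halved every $O(N/\tau)$ iterations in expectation. For $2\le n\le\tau\le N/4$, both orders are optimal even for feasible monotone methods that inspect all $\binom N\tau$ groups. We know of no earlier guarantees of these orders for random groups.

The difficulty is sampling error. If every member of a random group jumps to its position in a target allocation, the group's trade deviates from its mean by about $\sqrt\tau$. This leads only to the orders $\tau^{-1/2}$ and $\tau^{-1}$. Lemma~\ref{lem:key} removes the sampling error. It selects a subgroup whose imbalance is $O(\sqrt n)$, whatever the value of $\tau$, while every agent is selected with \emph{exactly the same} probability. It plays the role that the averaging identity plays in \cite{FXY17}.

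The lemma is related to balanced sampling \cite{DT04}, online thinning and balancing \cite{DFGR19,ALS21}, and contention resolution \cite{CVZ14}, from which we borrow the use of duality. Its proof also uses binary rounding \cite{LSV86}, Banaszczyk's theorem \cite{Ban98}, symmetrization and contraction as in the approximation of zonotopes \cite{Tal90}, and a discrete form of Stein's integration by parts \cite{Stein81}.

Section 2 describes the method and states the results. Section 3 contains the technical lemmas and the proofs. Section 4 concludes.

\section{Main results}\label{sec:main}

We write $[N]=\{1,\ldots,N\}$, and $\Vert\cdot\Vert$ is the Euclidean norm. A point $x$ is \emph{feasible} if $f(x)<\infty$ and $\sum_ix_i\in\cC$. The global optimal value of \eqref{eq:problem} is $f^\ast$.

Fix an integer $\tau$ with $2\le\tau\le N$ and weights $w_i\ge0$ with $W:=\sum_iw_i>0$. Put $w(T)=\sum_{i\in T}w_i$ and
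\begin{equation}\label{eq:prob}
p_T:=\frac{w(T)}{\binom{N-1}{\tau-1}W},\qquad T\subseteq[N],\ |T|=\tau.
\end{equation}
Equal weights give uniform sampling. If $w_i$ is the reciprocal of the smoothness constant of $f_i$, we get the distribution of \cite{NNG17}, used for pairs in \cite{FXY17}. Those papers minimize a quadratic model over the chosen blocks. Such a step cannot leave a stationary point, so we minimize the costs themselves, starting from a feasible $x^0$.

\begin{algorithm}[H]
\caption{Randomized $\tau$-Block Minimization}\label{alg}
\begin{algorithmic}
\STATE{For $k=0,1,2,\ldots$}
\STATE{1. Draw $T_k$ from \eqref{eq:prob}, independently of the past.}
\STATE{2. Let $x^{k+1}$ minimize $f$ over the feasible $x$ with $x_i=x_i^k$ for all $i\notin T_k$.}
\end{algorithmic}
\end{algorithm}

Each of the two assumptions below makes the sublevel sets of $f$ compact, so these minima exist.

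\begin{assumption}\label{as:bounded}
Each $f_i:\R^n\to\R\cup\{+\infty\}$ is lower semicontinuous, and its domain is nonempty with Euclidean diameter at most $D$.
\end{assumption}

Fix $\nu\in\{2,\infty\}$ and set
\[
\kappa:=\sqrt n\ \text{ if }\nu=2,\qquad \kappa:=\log(n+\tau)\ \text{ if }\nu=\infty .
\]
In both cases $\kappa\ge1$. We say that $y\in\R^{nN}$ has \emph{margin} $\rho$ if $\sum_iy_i+e\in\cC$ whenever $\Vert e\Vert_\nu\le\rho$. Let $\hat f_i(y)$ be the infimum of $\sum_l\pi_lf_i(y_l)$ over all finite convex combinations $y=\sum_l\pi_ly_l$. The tightened convex relaxation of \eqref{eq:problem} has the value
\[
V(\rho):=\inf\Big\{\sum_{i=1}^N\hat f_i(y_i):\ y\text{ has margin }\rho\Big\}.
\]
In the statements below, $C$ is an absolute constant.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{as:bounded} hold, let the weights be arbitrary, and put
\[
\rho:=\frac{C\kappa DN}{\tau},\qquad\gamma_1:=\frac{\tau}{80N}.
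\]
If $V(\rho)<\infty$, then for all $k\ge0$ the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:general}
\E\big[f(x^k)\big]-V(\rho)\le(1-\gamma_1)^k\big(f(x^0)-V(\rho)\big).
\end{equation}
In addition, if a feasible point $\bar x$ has a positive margin $\sigma\ge\rho$, then
\begin{equation}\label{eq:slater}
\E\big[f(x^k)\big]-f^\ast\le(1-\gamma_1)^k\big(f(x^0)-f^\ast\big)+\Phi_1,
\qquad \Phi_1:=\frac{C\kappa DN}{\tau\sigma}\big(f(\bar x)-f^\ast\big).
\end{equation}
\end{theorem}

An equality constraint has no positive margin. In that case the remaining imbalance is absorbed by agents with smooth costs.

\begin{assumption}\label{as:smooth}
We have $\cC=\{0\}$, and each $f_i:\R^n\to\R\cup\{+\infty\}$ is proper and lower semicontinuous. Moreover:
\begin{itemize}
\item[(i)] There are constants $L_i\in(0,\infty]$, not all infinite, such that $f_i$ is finite and has an $L_i$-Lipschitz gradient whenever $L_i<\infty$.
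\item[(ii)] There are $\mu>0$ and $D\ge0$ with the following property. For every $i$ and $p\in\R^n$, the function $f_i-\langle p,\cdot\rangle$ has a minimizer, and every minimizer $y$ satisfies
\begin{equation}\label{eq:growth}
f_i(x)\ge f_i(y)+\langle p,x-y\rangle+\frac\mu2\Vert x-y\Vert^2\quad\text{whenever }\Vert x-y\Vert>D.
\end{equation}
\end{itemize}
\end{assumption}

Condition (ii) holds for every $\mu$ if the domain of $f_i$ has diameter at most $D$. It also holds if $f_i$ is the sum of a closed $4\mu$-strongly convex function and a lower semicontinuous function with values in $[0,\mu D^2/4]$. Indeed, let $c$ minimize the convex part minus $\langle p,\cdot\rangle$. Then $\Vert y-c\Vert^2\le D^2/8$, and
\[
f_i(x)-f_i(y)-\langle p,x-y\rangle\ge2\mu\Vert x-c\Vert^2-\frac{\mu D^2}{4}\ge\mu\Vert x-y\Vert^2-\frac{\mu D^2}{2}.
\]

\begin{theorem}\label{thm:smooth}
Let Assumption~\ref{as:smooth} hold, take $w_i=1/L_i$, and let $\bar L:=N/\sum_i(1/L_i)$. If $\tau\ge40\bar L/\mu$, then for all $k\ge0$,
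\begin{equation}\label{eq:smooth}
\E\big[f(x^k)\big]-f^\ast\le(1-\gamma_2)^k\big(f(x^0)-f^\ast\big)+\Phi_2,
\end{equation}
where
\[
\gamma_2:=\frac{\tau}{600N},\qquad\Phi_2:=\frac{CNn\bar LD^2}{\tau^2}.
\]
\end{theorem}

Both results have a counterpart in probability.

\begin{theorem}\label{thm:prob}
Let $(\gamma,\Phi)=(\gamma_1,\Phi_1)$ under the hypotheses of \eqref{eq:slater}, and $(\gamma,\Phi)=(\gamma_2,\Phi_2)$ under those of \eqref{eq:smooth}. Let $\zeta\in(0,1)$, and let $\epsilon\in(0,f(x^0)-f^\ast)$ satisfy $\epsilon\ge2\Phi$. Then
\[
\Prob\big[f(x^k)-f^\ast\le\epsilon\big]\ge1-\zeta\qquad\text{for all}\quad k\ge\frac2\gamma\log\frac{f(x^0)-f^\ast}{\epsilon\zeta}.
\]
\end{theorem}

Call a feasible point $x$ a \emph{strict $\tau$-local minimizer} if $f(z)>f(x)$ for every feasible $z\ne x$ that differs from $x$ in at most $\tau$ blocks. A method that stays feasible, never increases $f$, and changes at most $\tau$ blocks per iteration cannot leave such a point.

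\begin{theorem}\label{thm:lower}
Let $2\le n\le\tau\le N/4$ and $\nu=2$.
\begin{itemize}
\item[(a)] Let $\sqrt nN/\tau\le\sigma\le N/9$. There is an instance satisfying Assumption~\ref{as:bounded} with $D=1$ that has a feasible point $\bar x$ with margin $\sigma$ and a strict $\tau$-local minimizer $x$ with
\[
f(x)-f^\ast\ge\frac{\sqrt nN}{48\,\tau\sigma}\big(f(\bar x)-f^\ast\big)>0.
\]
\item[(b)] There is an instance satisfying Assumption~\ref{as:smooth} with all $L_i=17$, $\mu=1/2$ and $D=24$ that has a strict $\tau$-local minimizer $x$ with $f(x)-f^\ast\ge Nn/(96\tau^2)$.
\end{itemize}
\end{theorem}

The proofs are in Section~\ref{sec:proof}. The value of $C$ that they give is very large, and we have not tried to reduce it. We now compare the orders with earlier results.

First, the rates in \cite{NNG17,FXY17} need convexity, and the guarantees in \cite{PN15} concern stationarity. The bounds \eqref{eq:slater} and \eqref{eq:smooth} refer to the global optimum of a nonconvex problem. They come at the price of a harder step, whose size does not depend on $N$, and of the terms $\Phi_1$ and $\Phi_2$, which Theorem~\ref{thm:lower} shows to be unavoidable. The order $\tau/N$ of the rate is also the best possible, since $k$ iterations change at most $k\tau$ blocks.

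Second, the relaxation-based methods of \cite{UB16,Vujanic16,DTdA24} incur one Shapley--Folkman error for the whole population, so they are more accurate than Algorithm~\ref{alg} when $\tau$ is small. Theorem~\ref{thm:general} says that purely local re-optimization incurs $N/\tau$ such errors, one for each group in a partition of the agents, and nothing more for the randomness of the groups. In Theorem~\ref{thm:smooth}, groups of size $\tau\ge\max\{\sqrt N,40\bar L/\mu\}$ already give a \emph{total} error $O(n\bar LD^2)$.

Third, Theorem~\ref{thm:general} is a guarantee for large neighborhood search. Consider a binary program
\[
\min\{c^Tz:\ Az\le b,\ z\in\{0,1\}^N\}
\]
with $n$ rows, whose columns are nonzero and have Euclidean norm at most $D$. Repeatedly free $\tau$ uniformly chosen variables and re-optimize them. By \eqref{eq:general} with $\nu=\infty$, the expected cost approaches or falls below the value of the linear relaxation in which each $b_j$ is decreased by $CD\log(n+\tau)N/\tau$, provided that this relaxation is feasible. No sign conditions on $A$ or $c$ are needed.

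\section{Proofs of main results}\label{sec:proof}

We first prove four lemmas. The third is the main one, and the first two prepare its proof.

\subsection{Preliminary results}

We use two published results. Banaszczyk's theorem \cite{Ban98} states that if $K\subseteq\R^n$ is a convex body of standard Gaussian measure at least $1/2$, then any finitely many vectors of Euclidean norm at most $1$ have a signed sum in $5K$. The contraction principle (\cite{LT91}; see \cite[Lemma 26.9]{SSBD14} for this form) states that
\[
\E\sup_{t\in\mathcal T}\sum_i\varepsilon_i\phi_i(t_i)\le\E\sup_{t\in\mathcal T}\sum_i\varepsilon_it_i
\]
for bounded $\mathcal T\subseteq\R^N$, $1$-Lipschitz functions $\phi_i$, and independent uniform signs $\varepsilon_i$.

The first lemma is the rounding argument of \cite{LSV86}, with a cost attached.

\begin{lemma}\label{lem:round}
For $i\in[N]$, let $\pi_i$ be a probability distribution on a finite set $\Omega_i$. Let $c_i:\Omega_i\to\R$, and let $a_i:\Omega_i\to\R^n$ have an image of Euclidean diameter at most $D$. Then there are points $\omega_i$ in the supports of the $\pi_i$ such that
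\[
\sum_ic_i(\omega_i)\le\sum_i\E_{\pi_i}c_i,\qquad\Big\Vert\sum_ia_i(\omega_i)-\sum_i\E_{\pi_i}a_i\Big\Vert_\nu\le10\kappa D.
\]
\end{lemma}
\begin{proof}
The ball of radius $\sqrt{2n}$ and the cube of half-side $\sqrt{2\log(4n)}$ have Gaussian measure at least $1/2$. Also $\sqrt{2\log(4n)}\le2\log(n+\tau)$. By Banaszczyk's theorem, any finitely many vectors of Euclidean norm at most $D$ have a signed sum of $\nu$-norm at most $10\kappa D$.

We may take $\Omega_i$ to be the support of $\pi_i$. Suppose that all probabilities are multiples of $2^{-l}$, where $l\ge1$. For each $i$, an even number of them are odd multiples. Pair the corresponding points, and choose signs as above for the differences $a_i(\omega)-a_i(\omega')$ of all pairs. Within each pair, transfer mass $2^{-l}$ in the direction given by its sign. All probabilities become multiples of $2^{-(l-1)}$, and $\sum_i\E a_i$ moves by at most $2^{-l}\cdot10\kappa D$. After reversing all signs if necessary, $\sum_i\E c_i$ does not increase.

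Repeating this until $l=0$ proves the claim for dyadic distributions. The general case follows by approximation, because there are finitely many choices of $(\omega_i)$.
\end{proof}

The next lemma says that a sparse random signed sum is close to a small multiple of the zonotope generated by all the vectors.

\begin{lemma}\label{lem:zono}
Let $\Vert d_i\Vert\le1$ for $i\in[N]$, let $0<q\le\tau/N$, and let $0<\eta\le1/3$. Let $\delta_i$ be Bernoulli variables of mean $q$ and let $\varepsilon_i$ be uniform signs, all independent. Then $\xi:=\sum_i\varepsilon_i\delta_id_i$ has a decomposition
\[
\xi=q\sum_{j=1}^N\beta_jd_j+u,\qquad|\beta_j|\le\eta,\qquad\E\Vert u\Vert_\nu\le\frac{4\kappa}{\eta}.
\]
\end{lemma}
\begin{proof}
\emph{The case $\nu=2$.} Put $c=2/\eta$. The map
\[
v\mapsto cv+\eta q\sum_j\tanh(\langle d_j,v\rangle)\,d_j
\]
is the gradient of a smooth $c$-strongly convex function. It therefore has a smooth $(1/c)$-Lipschitz inverse $z\mapsto v(z)$ on $\R^n$. The Jacobian of the inverse is $H(z)^{-1}$, where
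\[
H(z)=cI+\eta q\sum_j\big(1-\tanh^2\langle d_j,v(z)\rangle\big)d_jd_j^T .
\]
The function $\log(1-\tanh^2)$ is $2$-Lipschitz. If $\Vert z-\xi\Vert\le2$, then $\Vert v(z)-v(\xi)\Vert\le\eta$, and hence $H(z)\succeq e^{-2\eta}H(\xi)\succeq\frac12H(\xi)$.

Write $v=v(\xi)$, $H=H(\xi)$, $t_j=\tanh\langle d_j,v\rangle$, and $\xi^{(i)}=\xi-\varepsilon_i\delta_id_i$. Since $\xi^{(i)}$ is independent of $(\varepsilon_i,\delta_i)$,
\begin{align*}
\E\big[\varepsilon_i\delta_i\langle d_i,v\rangle\big]
&=\frac q2\,\E\big\langle d_i,\,v(\xi^{(i)}+d_i)-v(\xi^{(i)}-d_i)\big\rangle\\
&=\frac q2\,\E\int_{-1}^1d_i^TH(\xi^{(i)}+sd_i)^{-1}d_i\,ds\ \le\ 2q\,\E\big[d_i^TH^{-1}d_i\big].
\end{align*}
Splitting $1=(1-t_i^2)+t_i^2$ gives
\[
q\sum_id_i^TH^{-1}d_i\le\frac1\eta\operatorname{tr}\big(H^{-1}(H-cI)\big)+\frac qc\sum_it_i^2\le\frac n\eta+\frac{\eta q}2\sum_it_i^2 .
\]
Thus $\E\langle\xi,v\rangle\le2n/\eta+\eta q\,\E\sum_it_i^2$. On the other hand, $\xi=cv+\eta q\sum_jt_jd_j$ and $s\tanh s\ge\tanh^2s$, so
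\[
\langle\xi,v\rangle\ge c\Vert v\Vert^2+\eta q\sum_it_i^2 .
\]
It follows that $\E\Vert cv\Vert^2\le2cn/\eta=4n/\eta^2$. Take $\beta_j=\eta t_j$ and $u=cv$.

\emph{The case $\nu=\infty$.} Put $c=2\kappa/\eta^2$, $\Sigma=q\sum_jd_jd_j^T$, and $v=(\Sigma+cI)^{-1}\xi$. For a fixed $e$ with $\Vert e\Vert\le1$ we have $\langle e,v\rangle=\sum_i\varepsilon_i\delta_i\alpha_i$, where $\alpha_i=e^T(\Sigma+cI)^{-1}d_i$. These coefficients satisfy
\[
|\alpha_i|\le\frac1c,\qquad q\sum_i\alpha_i^2=e^T(\Sigma+cI)^{-1}\Sigma(\Sigma+cI)^{-1}e\le\frac1{4c}.
\]
Let $\lambda=\eta c$. Since $\cosh s\le1+s^2$ for $|s|\le1$, we get $\E\exp(\pm\lambda\langle e,v\rangle)\le\exp(\lambda^2/(4c))$. Using $s_+\le\exp(\lambda s)/\lambda$, we obtain
\begin{equation}\label{eq:tail}
\E\big(|\langle e,v\rangle|-\eta\big)_+\le\frac2\lambda\exp\Big(-\frac34\eta^2c\Big)\le\frac{2}{\eta c(n+\tau)}.
\end{equation}
Let $\beta_j$ be the projection of $\langle d_j,v\rangle$ onto $[-\eta,\eta]$. Since $\xi=cv+\Sigma v$, the remainder is $u=cv+q\sum_j(\langle d_j,v\rangle-\beta_j)d_j$. Apply \eqref{eq:tail} to the $n$ coordinate vectors and to the $d_j$. This yields
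\[
\E\Vert u\Vert_\infty\le c\eta+\frac{2(cn+qN)}{\eta c(n+\tau)}\le\frac{2\kappa}\eta+\frac2\eta\le\frac{4\kappa}\eta.\qedhere
\]
\end{proof}

We can now prove the Shapley--Folkman lemma for random groups. Property (a) below says that the group $M$ is uniformly distributed up to a factor of two from above.

\begin{lemma}\label{lem:key}
There is an absolute constant $C_1$ with the following property. Let $\Vert d_i\Vert\le D$ for $i\in[N]$, let $m\in\{1,\ldots,\tau\}$, and put $\theta=m/(20N)$. Then there is a random pair of sets $J\subseteq M\subseteq[N]$ with $|M|=m$ such that
\begin{itemize}
\item[(a)] $\Prob[M=M_0]\le2\binom Nm^{-1}$ for every $M_0$;
\item[(b)] $\Prob[i\in J]=\theta$ for every $i\in[N]$;
\item[(c)] $\big\Vert\sum_{i\in J}d_i-\theta\sum_{i=1}^Nd_i\big\Vert_\nu\le C_1\kappa D$ for every outcome.
\end{itemize}
\end{lemma}
\begin{proof}
By scaling, assume $D=1$. Put $q=2\theta$ and $K=320000\,\kappa$, and define $C_1$ by $C_1\kappa=K+10\kappa$. Let $\delta_i$ be independent Bernoulli variables of mean $q$, and let $Q=\{i:\delta_i=1\}$.

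\emph{Step 1: reduction to linear objectives.} Let $\mathcal P$ be the set of laws of pairs $J\subseteq Q'$ for which $|Q'|\le m$, property (c) holds, and $\Prob[Q'=Q_0]\le2\,\Prob[Q=Q_0]$ for all $Q_0$. The vectors $(\Prob[i\in J])_{i\in[N]}$ of these laws form a polytope. We shall show that for every nonzero $b\in\R^N$, some law in $\mathcal P$ satisfies
\begin{equation}\label{eq:goal}
\E\sum_{i\in J}b_i\ge\theta\sum_{i=1}^Nb_i .
\end{equation}
By the separation theorem, some law in $\mathcal P$ then satisfies (b). Enlarge its set $Q'$ to an $m$-element set $M$ by adding uniformly random indices. The same enlargement of $Q$, on the event $|Q|\le m$, produces each $m$-element set with probability at most $\binom Nm^{-1}$, by symmetry. This gives (a). It remains to prove \eqref{eq:goal}.

\emph{Step 2: duality.} Fix $b\ne0$, and define
\[
Z(\delta):=\max\Big\{\sum_ib_i(z_i-\theta):\ 0\le z_i\le\delta_i,\ \Big\Vert\sum_i(z_i-\theta)d_i\Big\Vert_\nu\le K\Big\},
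\]
with $Z(\delta)=-\infty$ if there is no such $z$. Let $\Vert\cdot\Vert_\ast$ be the norm dual to $\Vert\cdot\Vert_\nu$. For $p\in\R^n$ put
\[
b_i(p)=b_i-\langle p,d_i\rangle,\qquad
\Psi(p)=\theta\sum_i|b_i(p)|+K\Vert p\Vert_\ast,\qquad
X(p)=\sum_i(q-\delta_i)\,b_i(p)_+ .
\]
The minimax theorem and the identity $2s_+-s=|s|$ give
\begin{equation}\label{eq:dual}
Z(\delta)=\inf_p\Big\{\sum_i\delta_ib_i(p)_+-\theta\sum_ib_i(p)+K\Vert p\Vert_\ast\Big\}=\inf_p\big\{\Psi(p)-X(p)\big\}.
\end{equation}
The two expressions in braces are equal, so $\Psi-X$ is convex.

Let $p_0$ minimize the deterministic function $\Psi$. Its minimum $\Psi_0$ is positive because $b\ne0$. Let $\mathcal V=\{v:\Psi(p_0+v)\le2\Psi_0\}$. By the triangle inequality,
\begin{equation}\label{eq:local}
\theta\sum_i|\langle d_i,v\rangle|+K\Vert v\Vert_\ast\le\Psi(p_0+v)+\Psi(p_0)\le3\Psi_0\qquad(v\in\mathcal V).
\end{equation}

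\emph{Step 3: a good event.} Let $Y=\sup_{v\in\mathcal V}\{X(p_0+v)-X(p_0)\}$, which is nonnegative. Put $\phi_i(s)=(b_i(p_0)-s)_+-b_i(p_0)_+$, and let $\xi$ be as in Lemma~\ref{lem:zono}. Symmetrization, followed by contraction conditionally on $\delta$, gives
\[
\E Y\le2\,\E\sup_{v\in\mathcal V}\sum_i\varepsilon_i\delta_i\phi_i(\langle d_i,v\rangle)\le2\,\E\sup_{v\in\mathcal V}\langle\xi,v\rangle .
\]
Lemma~\ref{lem:zono} with $\eta=1/400$ and \eqref{eq:local} now yield
\[
\E Y\le6\Psi_0\Big(2\eta+\frac{4\kappa}{\eta K}\Big)=0.06\,\Psi_0 .
\]
Changing one $\delta_i$ changes $Y$ by at most $\sup_{v\in\mathcal V}|\langle d_i,v\rangle|\le3\Psi_0/K$. Hence $\E[Y\mid\delta_i=1]\le0.07\,\Psi_0$ for every $i$.

Let $\mathcal G$ be the event that $Y\le\Psi_0/2$ and $|Q|\le m$. Since $qN=m/10$, Markov's inequality bounds the probability of its complement by $0.14+0.1<1/4$. This holds both unconditionally and given $\delta_i=1$. Therefore
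\begin{equation}\label{eq:good}
\Prob[\mathcal G]\ge\frac34,\qquad\E[\delta_i\mid\mathcal G]\ge\frac34q\quad(i\in[N]).
\end{equation}

\emph{Step 4: conclusion.} On $\mathcal G$, every $p\in p_0+\mathcal V$ satisfies
\[
\Psi(p)-X(p)\ge\Psi(p)-\tfrac12\Psi_0-X(p_0).
\]
Where $\Psi(p)=2\Psi_0$, the right-hand side exceeds $\Psi(p_0)-X(p_0)$. By convexity, the infimum in \eqref{eq:dual} is therefore attained in $p_0+\mathcal V$, and
\[
Z(\delta)\ge\tfrac12\Psi_0-X(p_0)\qquad\text{on }\mathcal G.
\]
By \eqref{eq:good}, $\E[X(p_0)\mid\mathcal G]\le\frac q4\sum_ib_i(p_0)_+\le\frac12\Psi_0$. Thus $\E[Z(\delta)\mid\mathcal G]\ge0$.

For each outcome in $\mathcal G$, take a maximizer $z$. Apply Lemma~\ref{lem:round} with $\Omega_i=\{0,1\}$, $\pi_i(1)=z_i$, $a_i(\omega)=\omega d_i$ and $c_i(\omega)=-\omega b_i$. We obtain a set $J\subseteq Q$ that satisfies (c) and $\sum_{i\in J}b_i\ge\sum_ib_iz_i$. The law of $(Q,J)$ given $\mathcal G$ belongs to $\mathcal P$ and satisfies \eqref{eq:goal}.
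\end{proof}

The last lemma connects such groups with the distribution \eqref{eq:prob}. For a feasible $x$ and any $T\subseteq[N]$, let $G_x(T)$ be the largest decrease of $f$ that a feasible change of the blocks in $T$ can achieve. This function is nonnegative and nondecreasing in $T$.

\begin{lemma}\label{lem:sample}
Let $a,m\ge1$ and $m'\ge0$ be integers with $a+m+m'\le\tau$. Let $A,M,M'$ be independent random sets of sizes $a,m,m'$. Suppose that $A$ has the law \eqref{eq:prob} with $a$ in place of $\tau$, that $M$ satisfies Lemma~\ref{lem:key}(a), and that $M'$ is uniform. If $T$ has the law \eqref{eq:prob}, then
\[
\E\,G_x(T)\ge\frac12\,\E\,G_x(A\cup M\cup M'),\qquad\E\frac1{w(A)}\le\frac N{aW}.
\]
\end{lemma}
\begin{proof}
The law \eqref{eq:prob} arises by drawing an index $I$ with probability $w_I/W$ and adding $\tau-1$ other indices uniformly. Generate $A$ in the same way. Suppose first that $M$ is uniform, and enlarge $A\cup M\cup M'$ to size $\tau$ with uniformly random indices. Given $I$, the law of the resulting set is invariant under permutations that fix $I$. The set thus has the law \eqref{eq:prob}, and monotonicity gives $\E\,G_x(T)\ge\E\,G_x(A\cup M\cup M')$. Since $G_x\ge0$, passing to the actual law of $M$ multiplies the right-hand side by at most $2$.

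For the second claim, each set $A$ with $w(A)>0$ contributes $1/\big(\binom{N-1}{a-1}W\big)$ to the expectation, and there are at most $\binom Na$ such sets.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:general}--\ref{thm:lower}}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Take $m=\tau-1$, so that $\theta=m/(20N)\ge\tau/(40N)$. If $C\ge40(C_1+10)+10$, then
\[
\rho\ge10\kappa D+(C_1+10)\kappa D/\theta .
\]
Let $V'>V(\rho)$. By the definition of $V$, there are finitely supported distributions on the domains of the $f_i$ whose total expected cost is below $V'$ and whose means form a point with margin $\rho$. Lemma~\ref{lem:round} turns them into a point $y$ with $f(y)\le V'$ and margin $(C_1+10)\kappa D/\theta$.

Let $x$ be feasible, and apply Lemma~\ref{lem:key} to $d_i=y_i-x_i$. Define $z_i=y_i$ for $i\in J$ and $z_i=x_i$ otherwise. By (c),
\begin{equation}\label{eq:mix}
\sum_iz_i=(1-\theta)\sum_ix_i+\theta\Big(\sum_iy_i+\frac e\theta\Big),\qquad\Vert e\Vert_\nu\le C_1\kappa D .
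\end{equation}
Since $\cC$ is convex, $z$ is feasible and even has margin $10\kappa D$. It differs from $x$ only in $M$. By (b),
\[
\E\,G_x(M)\ge\E\big[f(x)-f(z)\big]=\theta\big(f(x)-f(y)\big).
\]
Apply Lemma~\ref{lem:sample} with $a=1$ and $m'=0$, and let $V'$ decrease to $V(\rho)$. This gives $\E\,G_x(T)\ge\frac\theta2(f(x)-V(\rho))$. Since $G_x\ge0$ and $\theta/2\ge\gamma_1$, we conclude that
\begin{equation}\label{eq:step1}
\E\big[f(x^{k+1})\mid x^k\big]\le f(x^k)-\gamma_1\big(f(x^k)-V(\rho)\big).
\end{equation}
Iteration gives \eqref{eq:general}.

For the second claim, let $x^\ast$ be optimal and put $t=\rho/\sigma$. The point $(1-t)x^\ast+t\bar x$ has margin $\rho$. Hence $V(\rho)\le(1-t)f^\ast+tf(\bar x)=f^\ast+\Phi_1$. Substituting this in \eqref{eq:step1} and iterating gives \eqref{eq:slater}.
\end{proof}

\begin{remark}
The same proof covers two variants of the method under Assumption~\ref{as:bounded}.

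(i) The comparison point $z$ has margin $10\kappa D$. It therefore suffices to solve the convex relaxation of the $\tau$-block subproblem with that margin, round the solution by Lemma~\ref{lem:round}, and accept the result if it lowers $f$. If this relaxation is infeasible, the iterate is kept.

(ii) Let $\tau$ divide $N$, and split the agents uniformly at random into $N/\tau$ groups of size $\tau$. Let all groups re-optimize at once, each keeping the change of its sum in $\frac\tau N(\cC-\sum_ix_i)$. The result is feasible by convexity. By \eqref{eq:mix}, the comparison point obeys this restriction, since $\theta\le\tau/N$. Summing over the groups shows that one round contracts the expected excess over $V(\rho)$ by the factor $79/80$. This scheme iterates the random splitting used in \cite{POP21}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
We use the lemmas with $\nu=2$.

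\emph{Step 1: a price and a target.} Let $\psi_i(p)=\min_x\{f_i(x)-\langle p,x\rangle\}$ and $\psi=\sum_i\psi_i$. Each $\psi_i$ is finite, concave, and bounded above by an affine function. If $L_j<\infty$, then
\[
\psi_j(p)\le f_j(0)-\frac{\Vert p-\nabla f_j(0)\Vert^2}{2L_j}.
\]
Hence $\psi$ has a maximizer $p^\ast$. Put
\[
h_i:=f_i-\langle p^\ast,\cdot\rangle-\psi_i(p^\ast)\ge0,\qquad Y_i:=\{y:h_i(y)=0\}.
\]
By \eqref{eq:growth}, each $Y_i$ is a nonempty compact set of diameter at most $D$.

We claim that $0\in\sum_i\conv Y_i$. Fix a unit vector $e$. For $t>0$, let $y_i^t$ minimize $h_i+t\langle e,\cdot\rangle$. Then
\[
0\ge\psi(p^\ast-te)-\psi(p^\ast)=\sum_ih_i(y_i^t)+t\Big\langle e,\sum_iy_i^t\Big\rangle,
\]
so $\langle e,\sum_iy_i^t\rangle\le0$. For $y\in Y_i$ we also have $h_i(y_i^t)\le t\Vert y_i^t-y\Vert$. By \eqref{eq:growth} and lower semicontinuity, $y_i^t$ stays bounded as $t\to0$, and its limit points lie in $Y_i$. Thus no $e$ strictly separates $0$ from the compact set $\sum_iY_i$, which proves the claim.

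Lemma~\ref{lem:round} now gives points $y_i\in Y_i$ whose sum $s$ satisfies $\Vert s\Vert\le10\sqrt nD$.

\emph{Step 2: the agents who jump.} Comparing \eqref{eq:growth} with the quadratic upper bound shows that $L_i\ge\mu$ for all $i$. Hence $\tau\ge40$, and $m:=\lfloor\tau/3\rfloor$ satisfies $m\ge0.3\tau\ge12\bar L/\mu$. Put $\theta=m/(20N)$.

Let $x$ be feasible. Since $\sum_ix_i=0$ and $\psi(p^\ast)\le f^\ast$,
\[
\Delta:=\sum_ih_i(x_i)=f(x)-\psi(p^\ast)\ge f(x)-f^\ast .
\]
Put $d_i=y_i-x_i$ and $F=\{i:\Vert d_i\Vert>D\}$. Then $\sum_id_i=s$, and \eqref{eq:growth} gives $\sum_{i\in F}\Vert d_i\Vert^2\le2\Delta/\mu$.

Apply Lemma~\ref{lem:key} with $d_i$ replaced by $0$ for $i\in F$, and call the resulting pair $(M,J_1)$. Independently, draw a uniform $m$-element set $M'$, and form $J_2$ by keeping each of its elements independently with probability $1/20$. Set
\[
J=(J_1\setminus F)\cup(J_2\cap F),\qquad r=\sum_{i\in J}d_i .
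\]
Every index lies in $J$ with probability $\theta$, so $\E r=\theta s$. Two distinct indices both lie in $J_2$ with a common probability $\theta_2\le\theta^2$. The total variance of $\sum_{i\in J_2\cap F}d_i$ is therefore
\[
(\theta-\theta_2)\sum_{i\in F}\Vert d_i\Vert^2+(\theta_2-\theta^2)\Big\Vert\sum_{i\in F}d_i\Big\Vert^2\le\frac{2\theta\Delta}\mu .
\]
By independence and Lemma~\ref{lem:key}(c), with $C_2=C_1^2+100$,
\begin{equation}\label{eq:var}
\max\big\{\E\Vert r\Vert^2,\ \E\Vert r-s\Vert^2\big\}\le\Vert s\Vert^2+\E\Vert r-\theta s\Vert^2\le C_2nD^2+\frac{2\theta\Delta}\mu .
\end{equation}

\emph{Step 3: the agents who absorb the imbalance.} Independently of the above, draw $A$ as in Lemma~\ref{lem:sample} with $a=m$. Put $\lambda_i=w_i/w(A)$ for $i\in A$, and $\lambda_i=0$ otherwise. Sums involving $\lambda_i$ run over the indices with $\lambda_i>0$, all of which have $L_i<\infty$. We have $\sum_i\lambda_i=1$ and $\sum_iL_i\lambda_i^2=1/w(A)$. Let $\chi_i$ be the indicator of $i\in J$, and define
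\[
z_i=x_i+\chi_id_i-\lambda_ir .
\]
The point $z$ is feasible and differs from $x$ only in $A\cup M\cup M'$.

If $L_i<\infty$, then $\nabla h_i(y_i)=0$. Also $g_i:=\nabla h_i(x_i)$ satisfies $\Vert g_i\Vert^2\le2L_ih_i(x_i)$, because $h_i\ge0$. The quadratic upper bound at $x_i+\chi_id_i$ gives
\[
\sum_ih_i(z_i)\le\sum_i(1-\chi_i)h_i(x_i)-\sum_i\lambda_i(1-\chi_i)\langle g_i,r\rangle+\frac{\Vert r\Vert^2}{2w(A)} .
\]
Since $\E r=\theta s$ and $\E\chi_i=\theta$, we have $-\E[(1-\chi_i)\langle g_i,r\rangle]=\E[\chi_i\langle g_i,r-s\rangle]$. Moreover,
\[
\lambda_i\langle g_i,r-s\rangle\le\frac{\Vert g_i\Vert^2}{4L_i}+L_i\lambda_i^2\Vert r-s\Vert^2\le\frac12h_i(x_i)+L_i\lambda_i^2\Vert r-s\Vert^2 .
\]
Combining these facts, we get
\[
\E\Big[\sum_ih_i(z_i)\,\Big|\,A\Big]\le\Delta-\frac{\theta\Delta}2+\frac{\E\Vert r-s\Vert^2+\frac12\E\Vert r\Vert^2}{w(A)} .
\]
Now $f(x)-f(z)=\Delta-\sum_ih_i(z_i)$, and $\E[1/w(A)]\le\bar L/m$ by Lemma~\ref{lem:sample}. Using \eqref{eq:var} and $m\ge12\bar L/\mu$, we obtain
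\[
\E\big[f(x)-f(z)\big]\ge\frac{\theta\Delta}2-\frac{3\bar L}{2m}\Big(C_2nD^2+\frac{2\theta\Delta}\mu\Big)\ge\frac\theta4\Big(\Delta-\frac{120\,C_2Nn\bar LD^2}{m^2}\Big).
\]
If $C\ge1400\,C_2$, the last fraction is at most $\Phi_2$. Lemma~\ref{lem:sample} then gives $\E\,G_x(T)\ge\frac\theta8(f(x)-f^\ast-\Phi_2)$. Since $G_x\ge0$ and $\theta/8\ge\gamma_2$,
\begin{equation}\label{eq:step2}
\E\big[f(x^{k+1})\mid x^k\big]\le f(x^k)-\gamma_2\big(f(x^k)-f^\ast-\Phi_2\big).
\end{equation}
Iteration gives \eqref{eq:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prob}]
We use the truncation argument of \cite{RT14}. Let $\Delta_k=f(x^k)-f^\ast$. Let $\Delta_k^\epsilon=\Delta_k$ if $\Delta_k>\epsilon$, and $\Delta_k^\epsilon=0$ otherwise. If $\Delta_k>\epsilon\ge2\Phi$, then \eqref{eq:step1} or \eqref{eq:step2} gives $\E[\Delta_{k+1}\mid x^k]\le(1-\gamma/2)\Delta_k$. If $\Delta_k\le\epsilon$, then $\Delta_{k+1}^\epsilon=0$, because $f$ never increases. Hence $\E\Delta_k^\epsilon\le(1-\gamma/2)^k\Delta_0$. By Markov's inequality,
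\[
\Prob[\Delta_k>\epsilon]\le\frac{\Delta_0}\epsilon\exp\Big(-\frac{\gamma k}2\Big)\le\zeta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Let $\cC=\{(v,s)\in\R^{n-1}\times\R:\Vert v\Vert\le s\}$, and put
\[
t=\Big\lfloor\frac N{3\tau}\Big\rfloor,\qquad N_0=2\tau t\ge\frac N3,\qquad\delta=\frac{\sqrt2\,\sigma}{N_0}\le\frac12,\qquad b=\frac{\sqrt{n-1}}{4\tau\delta}.
\]
Then $\sqrt nN/(24\tau\sigma)\le b\le1$. Every agent has a finite domain that contains $0$, at cost $0$. There are $N_0$ agents of type $0$, with two further options:
\[
\Big(-\frac1{2\tau}(1,\ldots,1),\,0\Big)\ \text{ at cost }-b,\qquad(0,\delta)\ \text{ at cost }1.
\]
For each $j\in\{1,\ldots,n-1\}$ there are $t$ agents of type $j$, with the further option $(e_j,0)$ at cost $0$, where $e_j$ is the $j$th coordinate vector. The remaining agents have no further option. All domains have diameter at most $1$.

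Let every agent of type $0$ take the option of cost $-b$, and every agent of type $j$ take $(e_j,0)$. The sum is $0$, so $f^\ast=-bN_0$. Let $\bar x$ assign $(0,\delta)$ to the agents of type $0$ and $0$ to all others. It has margin $N_0\delta/\sqrt2=\sigma$ and cost $N_0$. Thus
\[
\frac{f(0)-f^\ast}{f(\bar x)-f^\ast}=\frac b{1+b}\ge\frac{\sqrt nN}{48\,\tau\sigma}.
\]

It remains to show that $x=0$ is a strict $\tau$-local minimizer. Consider a feasible point with at most $\tau$ nonzero blocks. Let $k_-$ and $k_+$ count the options of cost $-b$ and $1$ in it, and let $k_j$ count the options $(e_j,0)$. Since $k_-/(2\tau)\le1/2$ and the $k_j$ are integers, feasibility implies
\[
\delta k_+\ge\Big(\sum_{j=1}^{n-1}\Big(k_j-\frac{k_-}{2\tau}\Big)^2\Big)^{1/2}\ge\sqrt{n-1}\,\frac{k_-}{2\tau}=2b\delta k_- .
\]
The cost $k_+-bk_-$ is therefore at least $k_+/2$. If $k_+=0$, the same inequalities force $k_-=0$ and all $k_j=0$, so the point is $0$.

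(b) Put $a=1/(4\tau)$ and
\[
\varphi(s)=\begin{cases}
s^2/2,&s\le0,\\
8s^2(1-s)^2-a(3s^2-2s^3),&0\le s\le1,\\
(s-1)^2/2-a,&s\ge1.
\end{cases}
\]
Then $\varphi'$ is $17$-Lipschitz and $|\varphi'(s)-s|\le3$. Treating $s\le1/2$ and $s\ge1/2$ separately, we also find
\begin{equation}\label{eq:wells}
\varphi(s)\ge\min_{l\in\{0,1\}}\Big\{\frac{(s-l)^2}2-al\Big\}.
\end{equation}
Let $t=\lfloor N/(4\tau)\rfloor\ge N/(8\tau)$. For each $j\in[n]$, take $t$ agents of type $j$ with the cost $v\mapsto\varphi(v_j)+\frac12\sum_{j'\ne j}v_{j'}^2$. The other $N_0\ge3N/4$ agents have the cost $\frac12\Vert v\Vert^2$.

Every cost satisfies $\Vert\nabla f_i(v)-v\Vert\le3$. Hence
\[
f_i(v)-f_i(y)-\langle\nabla f_i(y),v-y\rangle\ge\tfrac12\Vert v-y\Vert^2-6\Vert v-y\Vert,
\]
and Assumption~\ref{as:smooth} holds with $\mu=1/2$ and $D=24$.

Place the agents of type $j$ at $e_j$ and the other agents at $-(t/N_0)(1,\ldots,1)$. This point is feasible, and $f(0)=0$. Therefore
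\[
f(0)-f^\ast\ge n\Big(at-\frac{t^2}{2N_0}\Big)\ge\frac{nt}{12\tau}\ge\frac{Nn}{96\tau^2}.
\]

Finally, let $z$ be feasible and vanish outside a set $T$ of size $\tau$. Fix a coordinate $j$. By \eqref{eq:wells}, there are $l_i\in\{0,1\}$, $i\in T$, such that this coordinate contributes at least $\frac12\sum_{i\in T}(z_{ij}-l_i)^2-al$ to $f(z)$, where $l=\sum_{i\in T}l_i$. If $l\ge1$, then $\sum_{i\in T}z_{ij}=0$ and the Cauchy--Schwarz inequality bound the contribution below by $l^2/(2\tau)-l/(4\tau)>0$. If $l=0$, it is at least $\frac12\sum_iz_{ij}^2$. Thus $f(z)>0$ unless $z=0$, and $x=0$ is a strict $\tau$-local minimizer.
\end{proof}

\section{Conclusions}

We have shown that exact minimization over random groups of $\tau$ blocks has global guarantees for nonconvex separable problems with coupled constraints. For bounded domains and a sufficient margin proportional to $N$, the relative error is of order $\sqrt n/\tau$. For an equality constraint, under Assumption~\ref{as:smooth} and with $\tau\ge40\bar L/\mu$, the error per agent is of order $n/\tau^2$. Both levels are approached at the rate $1-\Omega(\tau/N)$. In the range covered by Theorem~\ref{thm:lower}, no other choice of groups gives a feasible monotone method a better worst-case order.

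Three questions remain open. The first is to find the best constants, and in particular whether the bounds are informative at practical group sizes. The second is to determine the optimal error in the smooth case when $\tau$ is below $\bar L/\mu$. The third is to find the analogue of Lemma~\ref{lem:key} when groups must be connected in a given network.

\end{document}
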